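# The Price of Asynchrony in Federated Contextual Linear Bandits: $dM$ for Deterministic Agents, $\sqrt d\,M$ for Randomized Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $d$-dimensional contextual linear bandits played over $T$ rounds by $M$ asynchronous agents, each of which may contact a server after it acts. The `FedLinUCB` algorithm of He et al. (2022) has regret $\tilde O(Rd\sqrt T+dM)$, where $R$ is the noise level. The second term dominates when many agents play few rounds each, and we determine how far it can be reduced. Every deterministic algorithm has regret at least $\frac12\min\{T,(d-1)M\}$, even with unlimited communication and no noise. For randomized algorithms, the minimax regret is
$$\min\Big\{T,\ Rd\sqrt T+d+\min\{\sqrt d\,M,\sqrt{MT}\}\Big\}$$
up to a factor $O(\log T)$, for all values of the parameters. We attain this rate with $O(dM^2\log T)$ expected communications and policy switches. The same algorithm reduces the additive cost of a delay or batch size $M$ under adversarial contexts from $dM$ to the optimal $\sqrt d\,M$.

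## 1 Introduction

In a federated contextual linear bandit, several agents learn a common linear reward model by exchanging data through a server (Wang et al., 2020; Li and Wang, 2022). He et al. (2022) gave a fully asynchronous algorithm for this problem. Agents appear in an arbitrary order, act on the last model they downloaded, and then decide whether to contact the server. For parameters and actions in the unit ball, their algorithm `FedLinUCB` uses $O(dM^2\log T)$ communications and has regret
$$O\big((Rd\sqrt T+dM)\log T\big).\tag{1}$$

A single agent would also pay the first term. The second is the price of acting on old information: each of $d$ directions may be explored by all $M$ agents before they hear from one another. For $R=1$, this term dominates whenever the average agent plays fewer than $M$ rounds. It makes (1) vacuous whenever the average agent plays fewer than $d$ rounds, however large the population is. Both situations are natural when the agents are user devices.

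We show that whether (1) can be improved depends on randomization. Deterministic agents can be steered into repeating one another's experiments, whatever division of labor they have agreed on. Randomized agents can avoid this, provided they contact the server when they consider an informative action, even if they do not play it.

**Main contributions.**

- We prove that (1) is optimal among deterministic algorithms, up to its logarithm, for all $d,M,T,R$ and with no limit on communication.
- We give a randomized algorithm, `FedLinDesign`, that replaces $dM$ by $d+\min\{\sqrt d\,M,\sqrt{MT}\}$ in expectation. Its expected communication and switching costs are within the bounds for `FedLinUCB`. Its regret is minimax optimal up to one logarithm, both in the federated model and under delayed or batched feedback.
- We show that randomizing the actions is not enough. For $T\ge d^2M$, any algorithm that communicates only by the usual determinant criterion still pays $\Omega(dM)$.

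**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. The standard basis is $e_1,\dots,e_d$, and $\tilde O$ hides logarithms. For a distribution $p$ on $\mathbb R^d$, let $\bar x_p=\mathbb E_{x\sim p}[x]$ and $A_p=\mathbb E_{x\sim p}[xx^\top]$.

## 2 Related Work

**Federated contextual linear bandits.** Wang et al. (2020) studied synchronous agents, and Li and Wang (2022) allowed the server to push updates to asynchronous agents. He et al. (2022) removed pushes. We keep their data exchange, their determinant criterion, and their idea of controlling the server's estimate through the noise still held by the agents. Later work treats finite action sets (Fan et al., 2023), sketching (Yang et al., 2026) and linear MDPs (Min et al., 2023). The last paper shows that $o(dM)$ communications force regret $\Omega(\sqrt{dMT})$. Our main lower bound does not restrict communication.

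**Batched and delayed linear bandits.** The closest results concern adversarial contexts and batches of size $M$. Han et al. (2020) proved an additive upper bound $\tilde O(dM)$ and an additive lower bound $\Omega(\min\{\sqrt d\,M,\sqrt{MT}\})$. We reuse their lower bound and show that it is the tight one. Chan et al. (2021) also obtain $\tilde O(dM)$ for arbitrary contexts, with improvements for structured ones. For a fixed action set, the cost of a loss-independent delay is free of the dimension (Schlisselberg et al., 2026).

**Randomized exploration and stability.** Our decision rule modifies the log-determinant barrier of Foster et al. (2020), which extends inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). We put the downloaded covariance matrix inside the determinant, as in Bayesian D-optimal design. Charging delay to the movement of a stable learner is an established method (Cesa-Bianchi et al., 2016), applied to regression oracles by Levy et al. (2025). By itself it gives a cost that grows with $\sqrt T$. Our rule needs this charge in only $\tilde O(dM)$ rounds, so the cost stops growing.

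| Setting | Source | Additive regret term | Communication |
|---|---|---|---|
| Batched | Han et al. (2020) | at most $dM$, at least $\min\{\sqrt dM,\sqrt{MT}\}$ | N/A |
| Asynchronous | He et al. (2022) | at most $dM$ | $dM^2$ |
| Asynchronous, deterministic | Theorem 5.3 | at least $dM$ | unlimited |
| Asynchronous, randomized | Theorems 5.1, 5.4 | $d+\min\{\sqrt dM,\sqrt{MT}\}$, tight | at most $dM^2$ |

*Table 1: Results for adversarial contexts. Constants, logarithms and the trivial cap $T$ are omitted.*

## 3 Preliminaries

**Federated contextual linear bandits.** In round $t\in[T]$, the environment selects an agent $m_t\in[M]$ and a nonempty compact set $D_t\subset\mathbb R^d$. Both may depend on the unknown parameter $\theta^*$ and on the entire past. The agent plays $x_t\in D_t$ and observes $r_t=\langle x_t,\theta^*\rangle+\eta_t$. Let $\mathcal F_t$ be generated by the first $t-1$ rounds together with $m_t$ and $D_t$, and let $\mathcal G_t=\sigma(\mathcal F_t,x_t)$.

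**Assumption 3.1.** We have $\|\theta^*\|\le1$ and $\|x\|\le1$ for all $x\in D_t$. For some $R\ge0$, we have $\mathbb E[e^{a\eta_t}\mid\mathcal G_t]\le e^{a^2R^2/2}$ for all real $a$.

This is the assumption of He et al. (2022) after rescaling. For norm bounds $S$ and $L$, replace $R$ by $R/(SL)$ and multiply the regret by $SL$. The values $d,M,T,R$ are known.

**Learning objective.** With $x_t^*\in\arg\max_{x\in D_t}\langle x,\theta^*\rangle$, define
$$\mathrm{Regret}(T)=\sum_{t=1}^T\langle x_t^*-x_t,\theta^*\rangle.$$
The minimax regret of a class of algorithms is the infimum, over that class, of the worst-case expected regret.

**Communication model.** We follow the order of operations in `FedLinUCB`. After observing its reward, the active agent may make a *contact*: it sends one message to the server and receives one reply. There is no other communication, so a decision never waits for the server. The communication complexity is twice the number of contacts.

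An algorithm is *deterministic* if neither the agents nor the server use random bits. Different agents may follow different rules. Our lower bounds allow arbitrary messages, a known participation schedule and, for randomized algorithms, shared randomness.

**Switching cost.** A policy maps decision sets to distributions over actions. The switching cost is the total number of times an agent changes its policy.

## 4 The Proposed Algorithm

`FedLinDesign` differs from `FedLinUCB` in its decision rule and in having a second trigger for contacts. Agent $m$ stores a downloaded pair $(\Sigma_m,\hat\theta_m)$, a buffer $(\Sigma_m^{\rm loc},b_m^{\rm loc})$ of unsent data, and a counter $c_m$.

> **Algorithm 1** (`FedLinDesign`, with parameters $\lambda,\alpha,\gamma>0$)
>
> Initialize $\Sigma^{\rm ser}=\Sigma_m=\lambda I$. Set $b^{\rm ser}$ and all estimates, buffers and counters to zero. In round $t$, agent $m=m_t$ does the following.
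>
> 1. Choose a distribution on $D_t$:
> $$p_t\in\arg\max_p\ \gamma\langle\bar x_p,\hat\theta_m\rangle+\log\det(\Sigma_m+MA_p).$$
> 2. Put $A_t=A_{p_t}$, $H_t=\Sigma_m+MA_t$ and $k_t=M\operatorname{tr}(H_t^{-1}A_t)$.
> 3. Draw $x_t\sim p_t$ and observe $r_t$. Add $x_tx_t^\top$ to $\Sigma_m^{\rm loc}$, add $r_tx_t$ to $b_m^{\rm loc}$, and add $k_t$ to $c_m$.
> 4. Make a contact if
> $$\det(\Sigma_m+\Sigma_m^{\rm loc})>(1+\alpha)\det\Sigma_m\qquad\text{or}\qquad c_m\ge\tfrac12.$$
> In a contact, the server adds the buffer to $(\Sigma^{\rm ser},b^{\rm ser})$. The agent then sets $\Sigma_m=\Sigma^{\rm ser}$ and $\hat\theta_m=(\Sigma^{\rm ser})^{-1}b^{\rm ser}$, and clears its buffer and counter.

The objective in Step 1 is continuous and concave in $(\bar x_p,A_p)$, which ranges over a compact convex set. We fix a measurable choice of maximizer and write $\bar x_t=\bar x_{p_t}$. The derivative of the objective towards any point mass is nonpositive, which gives
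$$\gamma\langle x-\bar x_t,\hat\theta_m\rangle+M\|x\|_{H_t^{-1}}^2\le k_t\qquad\text{for all }x\in D_t.\tag{2}$$

The rule values a distribution by the information that would result if all $M$ agents used it. We call $k_t$ the *planned information*.

For intuition, suppose every agent is offered an unfamiliar action that looks bad. Optimistic agents all try it. Under Step 1, each tries it with probability of order $1/\gamma$. The counter sends the agent to the server even when the action is not drawn, so it learns the outcome from those who did try it.

## 5 Theoretical Results

Define
$$T_0=\min\{T,dM\},\qquad \rho=Rd\sqrt T+d+\sqrt{MT_0},\qquad \nu=\frac{Rd\sqrt T}{\rho},\qquad \iota=2\log(2T).$$

**Theorem 5.1.** Under Assumption 3.1, run Algorithm 1 with
$$\gamma=\frac{dM}{\rho},\qquad\lambda=\frac{\iota\rho^2}{dT},\qquad\alpha=\frac1{M+\nu^2M^2}.$$
Then $\mathbb E[\mathrm{Regret}(T)]\le1200\,\iota\rho$. The expected communication complexity and switching cost are $O\big(d(M+\nu^2M^2)\iota\big)$.

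**Remark 5.2.** Since $\nu\le1$, the expected communication is always $O(dM^2\iota)$. Without noise it is $O(dM\iota)$.

The next two theorems bound what any algorithm can achieve. Both allow a contact in every round. Their instances have round-robin participation and decision sets fixed in advance. The proofs are in Appendix C.

**Theorem 5.3.** For every deterministic algorithm there is a noiseless instance on which
$$\mathrm{Regret}(T)\ge\tfrac12\min\{T,(d-1)M\}.$$

**Theorem 5.4.** For every algorithm there is an instance on which $\mathbb E[\mathrm{Regret}(T)]\ge\min\{T,\rho\}/84$.

Theorem 5.4 combines known constructions, and we include it to show that Theorem 5.1 is tight.

**Corollary 5.5.** For all $d,M,T\ge1$ and $R\ge0$, up to a factor $O(\log(2T))$, the minimax regret is
$$\begin{aligned}&\min\{T,\ Rd\sqrt T+dM\}&&\text{for deterministic algorithms,}\\&\min\big\{T,\ Rd\sqrt T+d+\min\{\sqrt d\,M,\sqrt{MT}\}\big\}&&\text{for randomized algorithms.}\end{aligned}$$

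*Proof.* Regret never exceeds $2T$, so Theorems 5.1 and 5.4 give the second line. Theorems 5.3 and 5.4 give the lower bound in the first line; Theorem 5.4 alone suffices when $d=1$. For $M\le T$, Theorem 5.1 of He et al. (2022), with $\alpha=M^{-2}$ and $\lambda=\delta=1/T$, bounds the expected regret of `FedLinUCB` by $O((Rd\sqrt T+dM)\log(2T))$. For $M>T$, use the bound $2T$. ∎

**Remark 5.6.** Take $R=1$ and ignore constants and logarithms. Deterministic agents match the single-agent rate at every horizon if and only if $M\le d$. Randomized agents do so if and only if $M\le d^2$. In a large population, average regret $\varepsilon$ takes $d/\varepsilon$ rounds per deterministic agent. It takes $\min\{\sqrt d/\varepsilon,1/\varepsilon^2\}$ rounds per randomized agent, which is bounded independently of $d$.

Theorem 5.3 shows that Step 1 must be randomized. The next result shows that the determinant trigger alone cannot suffice, since it never fires in a round in which the zero vector is played.

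**Proposition 5.7.** Let $d\ge2$ and $T\ge dM$. Suppose a possibly randomized algorithm satisfies either of the following:

- (a) It never makes a contact in a round in which it plays the zero vector.
- (b) It makes at most $(d-1)M/4$ contacts in expectation on every noiseless instance.

Then on some noiseless instance with at most two actions per round, its expected regret is at least $\min\{dM,T/d\}/26$.

In particular, for $R=0$ and $T\ge d^2M$, regret $o(dM)$ requires $\Omega(dM)$ contacts. This matches Remark 5.2 up to the logarithm.

## 6 Overview of the Proof

The argument rests on two facts. The planned information, capped at $M$ per round, totals $\tilde O(dM)$ in expectation, so only $\tilde O(dM)$ rounds have $k_t\ge1/2$. In those rounds, a stale estimate costs at most twice its Euclidean distance from a fresh one, and the squared distances total $O(1)$ per agent. Cauchy–Schwarz then gives $\tilde O(\sqrt{dM\cdot M})$. The lemmas below are proved in Appendix B.

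The parameter choices imply
$$\iota\ge1,\quad\gamma\le M,\quad M\alpha\le1,\quad\lambda\ge\max\{R^2d\iota,1/T\},\quad M^2\alpha R^2\iota\le\lambda/d.\tag{3}$$

Let $V_t$ and $\hat\theta^{\rm ser}_t$ be the server's matrix and ridge estimate at the end of round $t$, and let $U_t=\lambda I+\sum_{i\le t}x_ix_i^\top$. Let $s(t)<t$ be the round of the previous contact of agent $m_t$, or $0$ if there was none. Round $t$ is therefore played with $V_{s(t)}$ and $\hat\theta^{\rm ser}_{s(t)}$.

Split each agent's rounds into *blocks* by cutting after each of its contacts. For a block $B$, let $s_B$ be the common value of $s(t)$ and let $t_B$ be its last round. Put
$$\ell_B=\log\frac{\det V_{t_B}}{\det V_{s_B}}.$$
Call $B$ *stale* if $\ell_B>\log2$. If $B$ is not stale, then $V_{t_B}\preceq2V_{s_B}$, because the eigenvalues of $V_{s_B}^{-1}V_{t_B}$ are at least $1$ and have product at most $2$.

### 6.1 Analysis for communication complexity and switching cost

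**Lemma 6.1 (Covariance bounds).** At the end of every round $t$, we have $V_t\preceq U_t\preceq2V_t$ and $\operatorname{tr}(\Sigma_m^{-1}\Sigma_m^{\rm loc})\le\alpha$ for all $m$. Moreover, $\log(\det U_T/\lambda^d)\le d\iota$, and
$$\sum_B\ell_B\le Md\iota,\qquad\sum_t\|x_t\|_{V_t^{-1}}^2\le2d\iota,\qquad\sum_t\min\{1,\|x_t\|_{V_{t-1}^{-1}}^2\}\le4d\iota.$$

To describe the server's error, define
$$\xi_t=\sum_{i\le t}\eta_ix_i-\lambda\theta^*,\qquad z_t=V_t^{-1}\xi_t,\qquad h_t=V_t^{-1}\sum_{i\le t:\ i\text{ unsent after round }t}\eta_ix_i.$$
Then $\hat\theta^{\rm ser}_t-\theta^*=z_t-h_t$. The process $\xi_t$ is a martingale, and $h_t$ corrects for the noise still held in buffers.

**Lemma 6.2 (Concentration).** With probability at least $1-1/T$, for all $0\le t\le T$,
$$\|z_t\|_{V_t}\le3\sqrt\lambda,\qquad\|h_t\|_{V_t}\le2\sqrt{\lambda/d}.\tag{4}$$

Let $I_t$ indicate that (4) holds at all times up to $t-1$. It is $\mathcal F_t$-measurable, and $\mathbb E\sum_t(1-I_t)\le1$. When $I_t=1$,
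$$\|\hat\theta^{\rm ser}_{s(t)}-\theta^*\|_{V_{s(t)}}\le5\sqrt\lambda,\qquad\|\hat\theta^{\rm ser}_{s(t)}\|\le6,\qquad\|h_{s(t)}\|\le2/\sqrt d.\tag{5}$$

**Lemma 6.3 (Planned information).** With $\bar k_t=\min\{k_t,M\}$, we have $\mathbb E\sum_tI_t\bar k_t\le106Md\iota$.

*Proof of Theorem 5.1: communication complexity and switching cost.* Policies change only at contacts, so it suffices to count the blocks that end in a contact. By Lemma 6.1, at most $2Md\iota$ blocks are stale.

Suppose a block that is not stale ends in round $t$ by the determinant criterion, and let $X$ be the uploaded matrix. Using $V_{t-1}\preceq2V_{s(t)}$ and $1+a/2\ge\sqrt{1+a}$ for $a\ge0$, we get
$$\frac{\det V_t}{\det V_{t-1}}\ge\det\Big(I+\tfrac12X^{1/2}V_{s(t)}^{-1}X^{1/2}\Big)\ge\Big(\frac{\det(V_{s(t)}+X)}{\det V_{s(t)}}\Big)^{1/2}>\sqrt{1+\alpha}.$$
There are therefore at most $2d\iota/\log(1+\alpha)\le3d\iota/\alpha$ such blocks.

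A block ended by the counter either contains a round with $I_t=0$ or satisfies $\sum_{t\in B}I_t\bar k_t\ge1/2$. By Lemma 6.3, the expected number of these blocks is at most $1+212Md\iota$. Adding the three counts proves the claim. ∎

### 6.2 Analysis for regret upper bound

Let $\Delta_t=\langle x_t^*-\bar x_t,\theta^*\rangle\in[0,2]$, so that $\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_t\Delta_t$. The next lemma splits the agent's error into two parts and measures them in different norms.

**Lemma 6.4 (Per-round regret).** For every $v\in\mathbb R^d$,
$$\Delta_t\le\frac{2\bar k_t}\gamma+\frac\gamma{2M}\|v\|_{H_t}^2+2\|\hat\theta^{\rm ser}_{s(t)}-\theta^*-v\|.$$

Let $\mathcal L=\{t:k_t\ge1/2\}$. The event $\{t\in\mathcal L\}$ belongs to $\mathcal F_t$, and every round in $\mathcal L$ ends in a contact.

**Lemma 6.5 (Prediction and stability).** We have
$$\mathbb E\sum_{t\in\mathcal L}\|z_{t-1}\|_{A_t}^2\le3(1+\lambda),\qquad\mathbb E\sum_{t\in\mathcal L}\|z_{t-1}-z_{s(t)}\|^2\le10M.$$

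*Proof of Theorem 5.1: regret.* If $T<M$, then $\rho\ge T$ and the claim is trivial. Assume $T\ge M$, which implies $\rho\ge M$. Fix a round with $I_t=1$.

If $t\notin\mathcal L$, then $MA_t\preceq k_tH_t\preceq H_t/2$, and hence $H_t\preceq2V_{s(t)}$. Lemma 6.4 with $v=\hat\theta^{\rm ser}_{s(t)}-\theta^*$, together with (5), gives
$$\Delta_t\le\frac{2\bar k_t}\gamma+\frac{25\gamma\lambda}M.$$

If $t\in\mathcal L$, take $v=z_{t-1}$. By (4) and $V_{s(t)}\preceq V_{t-1}$, we have $\|v\|_{H_t}^2\le9\lambda+M\|z_{t-1}\|_{A_t}^2$. With (5), this gives
$$\Delta_t\le\frac{2\bar k_t}\gamma+\frac{9\gamma\lambda}{2M}+\frac\gamma2\|z_{t-1}\|_{A_t}^2+2\|z_{t-1}-z_{s(t)}\|+\frac4{\sqrt d}.$$

By Lemma 6.3,
$$N:=\mathbb E\sum_{t\in\mathcal L}I_t\le\min\{T,212Md\iota\}\le212\,\iota T_0.$$
Rounds with $I_t=0$ contribute at most $2$ in expectation. Summing over $t$ and applying Lemmas 6.3 and 6.5 and Cauchy–Schwarz, we obtain
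$$\mathbb E[\mathrm{Regret}(T)]\le2+\frac{212Md\iota}\gamma+\frac{25\gamma\lambda T}M+\frac32\gamma(1+\lambda)+2\sqrt{10MN}+\frac{4N}{\sqrt d}.$$

The parameters satisfy $Md/\gamma=\rho$ and $\gamma\lambda T/M=\iota\rho$. Also $\gamma\le M\le\rho$, $\gamma\lambda\le\iota\rho$, and $T_0/\sqrt d\le\sqrt{MT_0}\le\rho$. The right side is thus at most
$$(2+212+25+3+93+848)\,\iota\rho\le1200\,\iota\rho.\qquad∎$$

## 7 Conclusion and Future Work

We determined the minimax regret of asynchronous federated contextual linear bandits, with contacts made after acting, up to one logarithmic factor. The bound of He et al. (2022) is the best possible for deterministic agents. Randomization reduces its additive term from $dM$ to $d+\min\{\sqrt d\,M,\sqrt{MT}\}$ and no further. Our upper bounds hold in expectation, and we have not proved high-probability versions. We also do not know whether, for small action sets, the optimal additive term can be combined with the leading term $\tilde O(\sqrt{dT})$.

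## Appendix A: Further Discussions

### A.1 Delayed and batched feedback

Consider a single learner under Assumption 3.1. In the *delayed* model, it knows in round $t$ the rewards of rounds up to $t-M$. In the *batched* model, rewards are revealed after every $M$ rounds.

**Corollary A.1.** In both models, the minimax regret is $\min\{T,\rho\}$ up to a factor $O(\log(2T))$.

*Proof.* Simulate Algorithm 1 with $M$ agents in round-robin order. The state of the agent acting in round $t$ depends only on rounds up to $t-M$, whose rewards are available in both models. So Theorem 5.1 applies. The only restriction used in the proof of Theorem 5.4 is that rewards from the current group of $M$ rounds are unavailable, so that bound applies too. ∎

The proof of Theorem 5.3 does not transfer, because a single learner knows its own pending actions.

### A.2 The role of the assumptions

The timing of contacts matters. If an agent could consult the server between receiving $D_t$ and acting, unlimited communication would reproduce a single learner. Part (b) of Proposition 5.7 still holds in that model, with the same proof.

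The Euclidean bounds matter too. If one assumes only $|\langle x,\theta^*\rangle|\le1$, construction (i) in Appendix C.2 can use coordinates $\pm1$. It then forces regret $\min\{T,dM\}$ on randomized algorithms as well.

## Appendix B: Missing Proofs in Section 6

### B.1 Covariance bounds

*Proof of Lemma 6.1.* At the end of a round, no agent meets the determinant criterion. Since $1+\operatorname{tr}X\le\det(I+X)$ for $X\succeq0$, this gives $\operatorname{tr}(\Sigma_m^{-1}\Sigma_m^{\rm loc})\le\alpha$. Hence $\Sigma_m^{\rm loc}\preceq\alpha\Sigma_m\preceq\alpha V_t$, and
$$V_t\preceq U_t=V_t+\sum_m\Sigma_m^{\rm loc}\preceq2V_t.$$

By (3), $\log(\det U_T/\lambda^d)\le d\log(1+T/\lambda)\le d\iota$. The intervals $(s_B,t_B]$ of one agent are disjoint, so its values $\ell_B$ sum to at most $d\iota$.

Finally, put $a_t=\|x_t\|_{U_{t-1}^{-1}}^2$. Then
$$\tfrac12\min\{1,a_t\}\le\frac{a_t}{1+a_t}=\|x_t\|_{U_t^{-1}}^2\le\log(1+a_t)=\log\frac{\det U_t}{\det U_{t-1}}.$$
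Summing and using $V_t^{-1}\preceq2U_t^{-1}$ gives the last two bounds. ∎

### B.2 Concentration

*Proof of Lemma 6.2.* Apply Lemma D.1 with $W=\lambda I$ and $\delta=1/(2T)$. Except with probability $\delta$, for all $t$,
$$\Big\|\sum_{i\le t}\eta_ix_i\Big\|_{V_t^{-1}}^2\le2\Big\|\sum_{i\le t}\eta_ix_i\Big\|_{U_t^{-1}}^2\le2R^2(d+1)\iota\le4\lambda.$$
Since $\|\lambda\theta^*\|_{V_t^{-1}}\le\sqrt\lambda$, the first bound in (4) follows.

For each $j\in[T]$, condition on $\mathcal F_j$ and apply Lemma D.1 to the vectors $x_i\mathbf 1\{m_i=m_j\}$, $i\ge j$, with $W=\alpha V_{s(j)}$ and $\delta=1/(2T^2)$. These $T$ applications all succeed except with probability $1/(2T)$.

Consider an agent with unsent rounds at the end of round $t$. Let $j$ be the first of them, let $X$ be the agent's buffered matrix, and let $u$ be the sum of $\eta_ix_i$ over these rounds. Lemma 6.1 gives $\operatorname{tr}(W^{-1}X)\le1$. Therefore $\log\det(I+W^{-1}X)\le1$ and $W+X\preceq2\alpha V_t$. It follows that
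$$\|u\|_{V_t^{-1}}^2\le2\alpha R^2\big(1+2\log(2T^2)\big)\le4\alpha R^2\iota.$$
The triangle inequality over agents and (3) give $\|h_t\|_{V_t}\le2M\sqrt{\alpha R^2\iota}\le2\sqrt{\lambda/d}$. ∎

### B.3 Planned information

*Proof of Lemma 6.3.* We compare $k_t$ with its value under the server's current matrix. Define
$$G_t=V_{t-1}+MA_t\succeq H_t,\qquad f_t=M\operatorname{tr}(G_t^{-1}A_t),\qquad w_t=\min\{1,M/k_t\},$$
with $w_t=1$ if $k_t=0$. These are $\mathcal F_t$-measurable, and $\bar k_t=w_tk_t$.

*Step 1: the effect of staleness.* Let $t\in B$. Since $MA_t\preceq H_t$ and $G_t-H_t=V_{t-1}-V_{s_B}\succeq0$,
$$\begin{aligned}k_t-f_t&\le\operatorname{tr}\big((H_t^{-1}-G_t^{-1})H_t\big)=\operatorname{tr}\big(G_t^{-1}(V_{t-1}-V_{s_B})\big)\\&\le\operatorname{tr}\big(I-V_{t-1}^{-1}V_{s_B}\big)\le\ell_B.\end{aligned}\tag{6}$$
The last step applies $1-a\le-\log a$ to the eigenvalues.

If $B$ is not stale, then $G_t\preceq2H_t$, so $\bar k_t\le2w_tf_t$ throughout $B$. If $B$ is stale, the counter ensures that its rounds other than the last have $\sum k_t<1/2<\ell_B$. Its last round satisfies $\bar k_t\le w_tf_t+\ell_B$ by (6). Consequently,
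$$\sum_tI_t\bar k_t\le2\sum_tI_tw_tf_t+2\sum_B\ell_B.\tag{7}$$

*Step 2: planned information is realized in expectation.* Suppose $I_t=1$. By (2) and (5), every $x\in D_t$ satisfies
$$M\|x\|_{H_t^{-1}}^2\le k_t+12\gamma\le k_t+12M.$$
The matrix $G_t$ dominates both $H_t$ and $V_{t-1}$, and $w_tk_t\le M$. Hence
$$w_tM\|x\|_{G_t^{-1}}^2\le13M\min\{1,\|x\|_{V_{t-1}^{-1}}^2\}.$$
The mean of the left side under $p_t$ is $w_tf_t$. Lemma 6.1 therefore gives $\mathbb E\sum_tI_tw_tf_t\le52Md\iota$. Substituting this and $\sum_B\ell_B\le Md\iota$ into (7) finishes the proof. ∎

### B.4 Per-round regret

*Proof of Lemma 6.4.* If $k_t>M$, then $2\bar k_t/\gamma\ge2\ge\Delta_t$. Otherwise $\bar k_t=k_t$. Write $\theta^*=\hat\theta^{\rm ser}_{s(t)}-v-u$. By (2),
$$\langle x_t^*-\bar x_t,\hat\theta^{\rm ser}_{s(t)}\rangle\le\frac{k_t}\gamma-\frac M\gamma\|x_t^*\|_{H_t^{-1}}^2.$$
For both $y=x_t^*$ and $y=\bar x_t$, use
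$$|\langle y,v\rangle|\le\frac M\gamma\|y\|_{H_t^{-1}}^2+\frac\gamma{4M}\|v\|_{H_t}^2.$$
Jensen's inequality gives $M\|\bar x_t\|_{H_t^{-1}}^2\le k_t$, and $|\langle x_t^*-\bar x_t,u\rangle|\le2\|u\|$. Adding these bounds cancels the terms in $\|x_t^*\|_{H_t^{-1}}$ and proves the lemma. ∎

### B.5 Prediction and stability

*Proof of Lemma 6.5.* We use the least-squares potential of Lai and Wei (1982), pairing the noise of all agents with the server's matrix. Put
$$P_t=V_{t-1}^{-1}-V_t^{-1}\succeq0,\qquad q_t=\|\xi_{t-1}\|_{P_t}^2.$$
Neither trigger depends on $r_t$. Thus $V_t$ and the decision to make a contact are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the noise has mean zero and variance at most $R^2$, so
$$\mathbb E\|\xi_t\|_{V_t^{-1}}^2\le\mathbb E\|\xi_{t-1}\|_{V_{t-1}^{-1}}^2-\mathbb Eq_t+R^2\,\mathbb E\|x_t\|_{V_t^{-1}}^2.$$
The initial potential is at most $\lambda$. Summing and using Lemma 6.1 and (3), we get
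$$\mathbb E\sum_tq_t\le\lambda+2R^2d\iota\le3\lambda.\tag{8}$$

*Prediction.* If $t\in\mathcal L$, then $x_t$ is uploaded at once, so $V_t\succeq V_{t-1}+x_tx_t^\top$. By the Sherman–Morrison formula,
$$q_t\ge\frac{\langle x_t,z_{t-1}\rangle^2}{1+\|x_t\|_{V_{t-1}^{-1}}^2}\ge\frac{\langle x_t,z_{t-1}\rangle^2}{1+1/\lambda}.$$
Given $\mathcal F_t$, the numerator has mean $\|z_{t-1}\|_{A_t}^2$. The first claim now follows from (8).

*Stability.* We have $z_i-z_{i-1}=\eta_iV_i^{-1}x_i-P_i\xi_{i-1}$. Fix an agent. Let $\tau_j$ be the round of its $j$-th contact, with $\tau_0=0$ and $\tau_j=T+1$ if there is no such contact. Let $J_j=\{i:\tau_{j-1}<i<\tau_j\}$. These sets are disjoint, and $\{i\in J_j\}\in\mathcal G_i$. Orthogonality of martingale differences and $V_i\succeq\lambda I$ give
$$\mathbb E\sum_j\Big\|\sum_{i\in J_j}\eta_iV_i^{-1}x_i\Big\|^2\le\frac{R^2}\lambda\,\mathbb E\sum_i\|x_i\|_{V_i^{-1}}^2\le2.$$

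The matrices $P_i$ telescope, so $\sum_iP_i\preceq I/\lambda$. For every unit vector $u$, Cauchy–Schwarz gives
$$\Big(\sum_{i\in J_j}u^\top P_i\xi_{i-1}\Big)^2\le\Big(\sum_{i\in J_j}u^\top P_iu\Big)\Big(\sum_{i\in J_j}q_i\Big)\le\frac1\lambda\sum_{i\in J_j}q_i.$$
By (8), it follows that $\mathbb E\sum_j\|\sum_{i\in J_j}P_i\xi_{i-1}\|^2\le3$.

Each round $t\in\mathcal L$ of this agent equals some $\tau_j$, and then $z_{t-1}-z_{s(t)}=\sum_{i\in J_j}(z_i-z_{i-1})$. The agent therefore contributes at most $2(2+3)=10$ in expectation. Summing over agents proves the second claim. ∎

## Appendix C: Proofs for the Lower Bounds

In every construction the agents appear in round-robin order. *Sweep* $j$ consists of rounds $(j-1)M+1,\dots,jM$, truncated at $T$. When an agent acts in a sweep, it has received no information about the other rounds of that sweep. Unused rounds have $D_t=\{0\}$.

### C.1 Deterministic algorithms

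*Proof of Theorem 5.3.* Assume $d\ge2$. For each permutation $\pi$ of $[d]$, we construct a noiseless instance with $\theta^*=e_{\pi(d)}$. In sweep $j\le d-1$, we make every agent play the same useless action $e_{\pi(j)}$.

Suppose the earlier sweeps have been constructed, and let $J=[d]\setminus\{\pi(1),\dots,\pi(j-1)\}$. The state in which agent $m$ will act in sweep $j$ is already determined. For nonempty $K\subseteq J$, let $\phi(K)\in K$ be the index it would choose from $\{e_i:i\in K\}$. Rank the elements of $J$ by
$$i_1=\phi(J),\qquad i_2=\phi(J\setminus\{i_1\}),\qquad i_3=\phi(J\setminus\{i_1,i_2\}),\qquad\dots$$
This requires no consistency property of $\phi$.

Let $l$ be the position with $i_l=\pi(j)$, and offer agent $m$ the set
$$\{e_{i_l},e_{i_{l+1}},\dots,e_{i_{|J|}}\}.$$
By the definition of the ranking, the agent plays $e_{\pi(j)}$ and observes $0$. Its regret is $1$ if $\pi(d)$ is ranked after $\pi(j)$, and $0$ otherwise.

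Now draw $\pi$ uniformly. By induction, all decision sets, actions, rewards and messages before sweep $j$ are functions of $\pi(1),\dots,\pi(j-1)$. So are the rankings used in sweep $j$. Given these values, $(\pi(j),\pi(d))$ is a uniformly random ordered pair of distinct elements of $J$. Each round of the sweep therefore has expected regret exactly $1/2$.

The first $d-1$ sweeps contain $\min\{T,(d-1)M\}$ rounds, so some $\pi$ gives the claimed regret. For this $\pi$ the whole run is deterministic, and its decision sets can be fixed in advance. ∎

### C.2 Randomized algorithms

*Proof of Theorem 5.4.* For each of the three summands $a$ of $\rho$, we find an instance with expected regret at least $\min\{T,a\}/28$. The largest of these bounds is at least $\min\{T,\rho\}/84$.

(i) *The term $\sqrt{MT_0}$*, following Han et al. (2020). Let $k=\lceil T_0/M\rceil\le d$ and $\theta^*=k^{-1/2}\sum_{j\le k}\sigma_je_j$, with independent uniform signs $\sigma_j$ and no noise. Offer $\{e_j,-e_j\}$ in sweep $j\le k$. Each action in that sweep is independent of $\sigma_j$, so the expected regret is $T_0/\sqrt k$. This equals $T$ if $T\le M$. Otherwise $k\le2T_0/M$, and it is at least $\sqrt{MT_0/2}$.

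(ii) *The term $d$.* The case $d=1$ follows from (i). For $d\ge2$, always offer $\{e_1,\dots,e_d\}$, and let $\theta^*$ be a uniformly random element of this set, with no noise. All rewards are zero until $\theta^*$ is played, so it is played within the first $t$ rounds with probability at most $t/d$. The expected regret is at least $\frac12\min\{T,\lfloor d/2\rfloor\}\ge\min\{T,d\}/6$.

(iii) *The term $Rd\sqrt T$.* Assume $R>0$. If $d>2T$, use (ii). Otherwise apply Lemma D.2 with all rewards scaled by $R'=\min\{R,\sqrt T/d\}$. The parameter has norm $R'd/\sqrt{48T}\le1$, and the noise is $R$-sub-Gaussian. The expected regret is at least
$$\frac{R'd\sqrt T}{16\sqrt3}\ge\frac{\min\{T,Rd\sqrt T\}}{28}.\qquad∎$$

### C.3 The need for additional contacts

*Proof of Proposition 5.7.* As in Min et al. (2023), we present new directions in separate phases. For $i\in[d-1]$, let
$$a_i=\frac{2e_i-e_d}{\sqrt5},\qquad\theta^0=\frac{e_d}{\sqrt2},\qquad\theta^i=\frac{e_d+e_i}{\sqrt2}.$$
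Action $a_i$ has reward $1/\sqrt{10}$ under $\theta^i$, and $-1/\sqrt{10}$ under every other listed parameter. Phase $i$ consists of $n=\lfloor T/(dM)\rfloor\ge T/(2dM)$ noiseless sweeps with decision set $\{0,a_i\}$.

Call the pair $(m,i)$ *idle* if agent $m$ neither plays $a_i$ nor makes a contact in phase $i$. The probability $p_{m,i}$ of this event is the same under $\theta^0$ and $\theta^i$. Indeed, the history before phase $i$ has the same law under both, and the agent sees no difference until it plays $a_i$ or makes a contact.

If $\sum_mp_{m,i}\ge M/2$ for some $i$, the expected regret under $\theta^i$ is at least $nM/(2\sqrt{10})\ge T/(13d)$.

Otherwise, the expected number of non-idle pairs under $\theta^0$ exceeds $(d-1)M/2$. Under (a), each such pair includes a play of $a_i$. Under (b), at least $(d-1)M/4$ of them do, in expectation. In both cases the expected regret under $\theta^0$ is at least $(d-1)M/(4\sqrt{10})\ge dM/26$. ∎

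## Appendix D: Auxiliary Lemmas

**Lemma D.1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $(\mathcal G_i)$ be a filtration. Suppose $y_i\in\mathbb R^d$ is $\mathcal G_i$-measurable, and $\eta_i$ is $\mathcal G_{i+1}$-measurable and $R$-sub-Gaussian given $\mathcal G_i$. Fix $W\succ0$ and put $W_t=W+\sum_{i\le t}y_iy_i^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i\le t}\eta_iy_i\Big\|_{W_t^{-1}}^2\le R^2\log\frac{\det W_t}{\det W}+2R^2\log\frac1\delta.$$

**Lemma D.2** (Lattimore and Szepesvári, 2020, Theorem 24.2). Let $d\le2T$, let the action set be the unit ball, and let the noise be independent standard Gaussian. For every single-agent algorithm there is $\theta^*$ with $\|\theta^*\|^2=d^2/(48T)$ on which the expected regret is at least $d\sqrt T/(16\sqrt3)$.
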